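# Threshold Referral for Any Number of Diseases: Structure, Failure, and a Tight Guarantee

Claude

*Autonomous unpublished manuscript*

## Abstract

A unified screening program decides from a patient's risk vector which single-disease programs to activate under a shared budget. For two diseases with uniformly distributed risks, Narter, Hüyük, van der Schaar and Tekin (2025) showed that the optimal decision is a threshold rule with a three-piece boundary. Their theorem assumes two properties of the boundaries that they support only by simulation. We extend it to any number $N$ of diseases and any risk distribution, remove one of the two hypotheses, and give conditions on the model parameters that replace the other. Some condition is necessary: for every choice of tests meeting their standing assumptions, there are costs and a budget at which no threshold rule is optimal. Our main result determines exactly how much thresholds can lose. If program $n$ leaves a patient with a missed case with probability at most $\mu_n$, then a lottery between two threshold rules achieves at least the fraction
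$$\frac{1+\min_n\mu_n}{\prod_{n=1}^N(1+\mu_n)}$$
of the optimal survival gain on the same budget. This guarantee needs no hypothesis on the boundaries, and it is best possible for every $N$ and every $\mu\in(0,1)^N$.

## 1. Introduction

Screening guidelines are usually written as thresholds: a patient is referred once the risk of a disease is high enough. When several diseases compete, the value of detecting one depends on the chance of surviving the others. Narter et al. (2025) modeled this interaction as a referral problem. Their Proposition 4.5 states that, for two diseases, the optimal referral is still a threshold rule, with a threshold that depends on the other risk. The proposition assumes that one decision boundary is decreasing and that it meets another exactly once. The authors left these assumptions unproved and did not treat more than two diseases.

To see the difficulty, consider a patient at high risk of two diseases, each with an imperfect test. Neither program is worth much alone, because the other disease will probably cause an adverse event. The pair may nevertheless be worth its cost. Now raise one risk further. That disease is caught more often, but it is also missed more often, and a missed case cancels the benefit of the other program. The pair can then cease to be worthwhile, so that the patient at higher risk receives less screening.

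In this paper we study when this reversal occurs and what it costs to forbid it.

- **Structure.** For any $N$, whenever optimal thresholds exist, each has the three-piece form along every other risk coordinate (Theorem 4.3). They exist when the tests are sensitive enough or the budget is large enough (Proposition 4.4).
- **Failure.** For all tests and event-time distributions satisfying the standing assumptions of Narter et al., some costs and budget make every threshold referral suboptimal. This holds already for two diseases with uniform risks (Proposition 4.5).
- **A tight guarantee.** The worst-case ratio of the optimal gain to the best threshold gain is exactly $\prod_n(1+\mu_n)/(1+\min_n\mu_n)$ (Theorem 4.6). With no information about the tests it is $2^{N-1}$.

## 2. Related Work

The closest work is Narter et al. (2025), whose model we use. We know of no later strengthening of their theorem. Table 1 compares it with our results. Thresholds for a single disease go back to Pauker & Kassirer (1980), and Hajjar & Alagoz (2023) optimize screening for one disease in the presence of a chronic condition. The observation that competing risks make health interventions complements is due to Dow et al. (1999).

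*Table 1: Comparison with the closest result.*

| Result | Diseases | Risk distribution | Hypothesis on boundaries | Conclusion |
|---|---|---|---|---|
| Narter et al., Prop. 4.5 | 2 | Uniform | Decreasing boundary and unique intercept | Three-piece optimum |
| Theorem 4.3 | Any | Any | One crossing, which Prop. 4.4 derives from the parameters | Three-piece optimum |
| Theorem 4.6 | Any | Any | None | Exact worst-case loss of thresholds |

Allocation rules that are monotone in an agent's own signal also arise in auctions with interdependent values. Eden et al. (2018) bound the welfare such rules lose when single crossing fails; see Feldman (2026) for recent results. Our lower bound borrows their device of a rare low type that cannot be served without also serving a common high type. Our upper bound samples a random subset of programs, an idea used for bidders by Eden et al. (2019). These works do not cover a survival objective under a population budget.

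We also use three standard tools: Lagrangian allocation (Everett, 1963), comparative statics for supermodular functions (Topkis, 1978), and rounding by level sets (Lovász, 1983).

## 3. Problem Formulation

### 3.1. The Unified Screening Problem

**Diseases and Risks.** There are $N\ge2$ diseases. A patient has a risk vector $X\in[0,1]^N$ with an arbitrary distribution. Given $X=x$, disease $n$ is present ($\Theta_n=1$) with probability $x_n$. If present, it causes an adverse event at a random time $T_n\in\mathbb N_+$; otherwise $T_n=\infty$. Each disease has a screening target $Y_n$, whose samples are independent given $\Theta_n$. The triples $(\Theta_n,T_n,Y_n)$ are independent given $X$, and the law of $(T_n,Y_n)$ given $\Theta_n$ does not depend on $X$.

**Screening and Diagnosis.** An active program $n$ samples $Y_n$ on a fixed schedule starting at time $0$. It issues a diagnosis at the first sampling time $t_n^*$ at which the posterior probability of the disease is at least $\gamma_n\in(0,1)$. Risks equal to $0$ or $1$ are never updated. Sampling ends at diagnosis, at $T_n$, or at the horizon $T_0$. The patient survives until $T^*$, the first adverse event not preceded by a diagnosis of its disease. As in Narter et al., the false positive constraints are met through the choice of $\gamma_n$ and play no further role.

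**Survival Factors and Costs.** For $t\in\{0,\dots,T_0-1\}$ and $y\in[0,1]$, define
$$F_n(t)=\mathbb P\{T_n\le t\mid\Theta_n=1\},\qquad D_n(t,y)=\mathbb P\{t_n^*<T_n\le t\mid\Theta_n=1,X_n=y\},$$
where the second probability refers to an active program. Put $M_n=F_n-D_n$ and
$$u_n=1-yF_n,\qquad g_n=yD_n,\qquad v_n=u_n+g_n=1-yM_n .$$
Thus $u_n$ and $v_n$ are the probabilities of surviving disease $n$ past time $t$ without and with screening. We treat these quantities as vectors indexed by $t$, multiplied entrywise, and write $\langle a,b\rangle=\sum_{t=0}^{T_0-1}a(t)b(t)$. We also write $\bar t=T_0-1$.

The expected cost of program $n$ is $C_n(y)=c_nK_n(y)$. Here $c_n>0$, and $K_n$ is the expected number of charged samples. Narter et al. charge every sample in their formulation and exempt the first in their analysis. We allow either convention, except where Assumption 3.1 is imposed. Let $C_S(x)=\sum_{n\in S}C_n(x_n)$.

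We use three facts from their Appendix B (Lemma B.1, the proof of Lemma B.4, and Lemma B.6).

- **(F1)** If the set $S$ of programs is active, then $\mathbb P\{T^*>t\mid x\}=\prod_{n\in S}v_n(t,x_n)\prod_{n\notin S}u_n(t,x_n)$.
- **(F2)** $D_n(t,y)$ is non-decreasing in $y$.
- **(F3)** $K_n(y)$ is non-increasing in $y$.

### 3.2. The Referral Problem

By (F1), activating $S$ raises $\mathbb E[\min\{T_0,T^*\}\mid x]$ by
$$G_S(x)=\sum_{t}\Big(\prod_{n\in S}v_n-\prod_{n\in S}u_n\Big)\prod_{n\notin S}u_n .$$
A *referral* assigns to each $x$ a possibly random set $R\subseteq[N]$. For a budget $B>0$, the referral problem is
$$V(B)=\max\{\mathbb E\,G_R(X):\ \mathbb E\,C_R(X)\le B\}.\tag{1}$$

A *threshold referral* is one for which each $q_n(x)=\mathbb P\{n\in R\mid X=x\}$ is non-decreasing in $x_n$. A deterministic threshold referral is a *threshold rule*: it activates program $n$ when $x_n$ is above some $\zeta_n(x_{-n})$ and not when $x_n$ is below it. Let $V^{\rm thr}(B)$ be the supremum in (1) over threshold referrals.

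The structural results use the following conditions, which follow from Assumptions B.2 and B.8 of Narter et al. and the cost convention in their analysis. The guarantee in Theorem 4.6 does not use them.

**Assumption 3.1 (regular instance).** For every $n$:

1. $D_n(t,\cdot)$ and $K_n$ are continuous.
2. $F_n(\bar t)<1$, and $D_n(\bar t,y)>0$ for $y>0$.
3. The first sample is free and more than one is scheduled, so that $K_n(0)>0=K_n(1)$.

## 4. The Optimal Referral Decision

All proofs are in Appendix A. We begin with the Lagrangian form of (1). For $\lambda\ge0$, let $\kappa_S(x)=G_S(x)-\lambda C_S(x)$.

**Proposition 4.1.** *Problem (1) has a solution. There is $\lambda\ge0$ such that a feasible referral $R$ is optimal if and only if $R$ maximizes $\kappa_S(X)$ almost surely and $\lambda(\mathbb E\,C_R-B)=0$. For each $x$, the maximizers of $\kappa_S(x)$ are closed under union and intersection.*

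Define
$$E_n(x)=\max_{S\ni n}\kappa_S(x)-\max_{S\not\ni n}\kappa_S(x).$$
In a regular instance with $\lambda>0$, this function is continuous, negative at $x_n=0$ and positive at $x_n=1$ (see (5) below). We say that disease $n$ *crosses once* if, for each $x_{-n}$, the function $E_n$ has exactly one zero $\zeta_n(x_{-n})$. This says only that a threshold exists: every maximizer contains $n$ above it, and none does below it.

Let $\zeta_n^0$ be the unique root of $\langle g_n(y),1\rangle=\lambda C_n(y)$. It is the threshold for disease $n$ in the absence of competing risks.

To describe the shape of the thresholds, take $i\ne j$, fix all other risks, and write $(y,z)=(x_i,x_j)$. For $a,b\in\{0,1\}$, let
$$k_{ab}(y,z)=\max\{\kappa_S(x):\ \mathbb 1\{i\in S\}=a,\ \mathbb 1\{j\in S\}=b\}.$$
The other $N-2$ programs are therefore re-optimized at every point. Call the pattern $ab$ *optimal* if $k_{ab}$ is largest among the four.

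**Lemma 4.2.** *In a regular instance, $k_{10}-k_{00}$ is strictly decreasing in $z$ when $y>0$, and $k_{01}-k_{00}$ is strictly decreasing in $y$ when $z>0$. If $y,z>0$, then $k_{11}+k_{00}>k_{10}+k_{01}$.*

These properties force the three-piece shape as soon as thresholds exist.

**Theorem 4.3.** *Consider a regular instance with $\lambda>0$ in which every disease crosses once.*

*(i) Almost surely, every optimal referral activates $n$ if $X_n>\zeta_n(X_{-n})$ and does not if $X_n<\zeta_n(X_{-n})$. Each $\zeta_n$ is continuous, and $\zeta_n\ge\zeta_n^0$, with equality on $\{0,1\}^{N-1}$.*

*(ii) Fix $i\neq j$ and the other risks, and let $\zeta(z)$ be $\zeta_i$ as a function of $z=x_j$. There are $0<z_\perp<z_\top<1$ such that, at the point $(\zeta(z),z)$,*
$$\max_{a,b}k_{ab}=\begin{cases}k_{10}=k_{00}&\text{if }z\in[0,z_\perp],\\ k_{11}=k_{00}&\text{if }z\in[z_\perp,z_\top],\\ k_{11}=k_{01}&\text{if }z\in[z_\top,1].\end{cases}$$
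*The function $\zeta$ is strictly increasing on the first piece and strictly decreasing on the second. The second piece also lies on the boundary of disease $j$. Finally, $\zeta(0)=\zeta(1)\le\zeta(z)$ for all $z$.*

For $N=2$, the three equations define the curves $b_\perp,b_\equiv,b_\top$ of Narter et al. Their hypothesis that $b_\equiv$ is single-valued and strictly decreasing implies that both diseases cross once (Appendix A.4). Theorem 4.3 thus contains their Proposition 4.5 and shows that the unique-intercept hypothesis is redundant.

We next derive the remaining hypothesis from the parameters. Let $\omega_n=\prod_{j\ne n}(1-F_j)$.

**Proposition 4.4.** *In a regular instance with $\lambda>0$, disease $n$ crosses once under either of the following conditions.*

*(a) Sensitive test: $\langle M_n(\zeta_n^0),1\rangle<\langle F_n,\omega_n\rangle$.*

*(b) Ample budget: for some $\xi\in(0,1)$,*
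$$\xi\sum_{j\ne n}C_j(0)\le(1-\xi)C_n(\xi)\qquad\text{and}\qquad\lambda C_n(\xi)<\langle g_n(\xi),\omega_n\rangle .$$

*Condition (b) holds for all small $\lambda>0$. If $X$ has a positive density, there is $B_0<B_{\max}:=\mathbb E\,C_{[N]}(X)$ such that Theorem 4.3 applies at every budget in $(B_0,B_{\max})$.*

The hypothesis cannot be dropped, whatever the tests.

**Proposition 4.5.** *Fix any tests, schedules and event-time distributions that satisfy Assumption 3.1, and any risk distribution with a positive density. There are costs $c_1,\dots,c_N>0$ and a budget $B>0$ for which no threshold referral is optimal.*

In particular, the conclusion of Proposition 4.5 of Narter et al. is false without a hypothesis on the boundaries, even in their setting. An unconditional theorem about thresholds must therefore be an approximation guarantee. Our main result gives the best one in terms of the probabilities of missed cases.

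**Theorem 4.6.** *Let $\mu_1,\dots,\mu_N\in[0,1]$, and consider instances with*
$$y\,M_n(\bar t,y)\le\mu_n\qquad\text{for all }n\text{ and }y.\tag{2}$$
*Put*
$$\beta=\frac{\prod_{n=1}^N(1+\mu_n)}{1+\min_n\mu_n}.$$

*(i) For every such instance, every risk distribution and every $B>0$, some lottery between two threshold rules costs at most $B$ and gains at least $V(B)/\beta$.*

*(ii) For every $\mu\in(0,1)^N$ and every $\beta'<\beta$, there is a regular instance satisfying (2), with Gaussian tests and independent risks, and a budget $B$ such that $V(B)>\beta'\,V^{\rm thr}(B)$.*

The left side of (2) is the probability that a screened patient both has disease $n$ and suffers its adverse event undiagnosed before the horizon. If the risks are confined to a box, the proof of (i) applies on that box, and (2) is needed only there.

Taking $\mu_n=1$ shows that thresholds always retain a fraction $2^{-(N-1)}$ of the optimal gain, which is one half for two diseases. By (ii), this constant cannot be improved. When missed cases are rare the loss is small: for ten diseases with $\mu_n=0.01$, thresholds retain more than $91\%$.

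## 5. A Worked Example

### 5.1. Setup

The following instance shows the reversal in a form that can be checked by hand. Let $N=2$ and $T_0=2$, and let a present disease cause its event at time $1$. Each program takes one charged sample at time $0$. The sample is positive with probability $1/2$ if the disease is present and $10^{-4}$ otherwise. With $\gamma_n=0.99$, a diagnosis at the risks below occurs exactly when the sample is positive.

Let $c_1=3$, $c_2=1$ and $B=0.4$. There are two patient types.

| Type | Share | $(x_1,x_2)$ | $G_{\{1\}}$ | $G_{\{2\}}$ | $G_{\{1,2\}}$ |
|---|---|---|---|---|---|
| L | 0.1 | (0.9, 0.5) | 0.225 | 0.025 | 0.3625 |
| H | 0.9 | (0.9, 0.9) | 0.045 | 0.045 | 0.2925 |

### 5.2. Results

At $\lambda=0.08$, the unique maximizer of $\kappa_S$ is $\{1,2\}$ for type L and $\emptyset$ for type H. This referral spends exactly $B$, so it is optimal and $V(B)=0.03625$. Only the patients at lower risk are screened.

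The quantity $G_S-0.075\,C_S$ is at most $0.0625\cdot\mathbb 1\{2\in S\}$ for type L and at most $-0.0075\cdot\mathbb 1\{2\in S\}$ for type H. A threshold referral has $q_2(\mathrm H)\ge q_2(\mathrm L)$, so its gain is at most
$$0.075B+0.00625\,q_2(\mathrm L)-0.00675\,q_2(\mathrm H)\le0.03 .$$
Every threshold referral therefore loses more than $17\%$ of the optimal gain.

## 6. Conclusion, Limitations, Future Research

The three-piece boundary of unified screening appears for any number of diseases whenever thresholds are optimal. Thresholds are not always optimal, and their exact worst-case loss is determined by the probabilities of missed cases.

The conditions of Proposition 4.4 are sufficient only, and we have not checked them for the simulation parameters of Narter et al. The guarantee of Theorem 4.6 uses a lottery, which the referral problem permits. Its tightness is over all risk distributions, and the worst case for uniform risks alone remains open. We have also kept two features of the original model: diseases are independent given the risks, and an adverse event from one disease does not end spending on another. Our proofs rely on both.

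## Impact Statement

This work is theoretical. It shows that maximizing expected survival can withhold screening from a patient because that patient's risk is higher, and it quantifies the cost of ruling this out. The examples are not calibrated to clinical data.

## A. Proofs of the Statements in Section 4

### A.1. Technical Results

For a set $Q$, write $g_Q=\prod_{n\in Q}g_n$, and similarly for other factors. The cost $C_Q$ remains a sum. Expanding $v_n=u_n+g_n$ gives
$$G_S=\sum_{\emptyset\ne Q\subseteq S}I_Q,\qquad I_Q=\langle g_Q,u_{[N]\setminus Q}\rangle\ge0.\tag{3}$$
Each map $S\mapsto\mathbb 1\{Q\subseteq S\}$ is supermodular. Hence $G_S$ and $\kappa_S$ are supermodular in $S$.

**Lemma A.1.** *Let $Z\subseteq[N]$ be a random set independent of $X$. Let $H_S(x)$ be bounded and measurable with $H_\emptyset=0$, and let $b>0$. Consider maximizing $\mathbb E\,H_R(X)$ over random sets $R\subseteq Z$ with $\mathbb E\,C_R(X)\le b$.*

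*(i) The maximum is attained by a lottery, independent of $(X,Z)$, between two deterministic rules $\sigma(X,Z)$.*

*(ii) For some $\lambda\ge0$, a feasible $R$ is optimal exactly when it almost surely maximizes $H_S-\lambda C_S$ over $S\subseteq Z$ and $\lambda(\mathbb E\,C_R-b)=0$.*

*(iii) Suppose that $H_S$ is non-decreasing in $x_n$ for $n\in S$ and non-increasing in $x_n$ for $n\notin S$. Then the two rules can be taken to be threshold rules for every value of $Z$.*

*Proof.* Fix an ordering of the subsets of $[N]$. For $\nu>0$, let $\sigma_\nu(x,Z)$ be the first maximizer of $f_S=H_S-\nu C_S$ over $S\subseteq Z$, and let $m(\nu)$ be its expected cost. Adding the optimality inequalities at two multipliers shows that $m$ is non-increasing. Comparison with $\emptyset$ gives $m(\nu)\le\sup|H|/\nu$.

For fixed $(x,Z)$, the map $\nu\mapsto\sigma_\nu$ is piecewise constant with finitely many pieces. Its one-sided limits $\sigma_{\nu\pm}$ therefore exist and are maximizers at $\nu$. By bounded convergence, their expected costs are $m(\nu\pm)$.

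Let $\lambda=\inf\{\nu>0:m(\nu)\le b\}$. If $\lambda=0$, use the feasible rule $\sigma_{0+}$. Otherwise $m(\lambda+)\le b\le m(\lambda-)$, and we mix $\sigma_{\lambda+}$ and $\sigma_{\lambda-}$ so as to spend exactly $b$. Every feasible $R$ satisfies
$$\mathbb E\,H_R\le\mathbb E[H_R-\lambda C_R]+\lambda b\le\mathbb E\max_{S\subseteq Z}(H_S-\lambda C_S)+\lambda b.\tag{4}$$
Our lottery attains equality, which proves (i) and (ii).

For (iii), let $x'$ be obtained from $x$ by raising $x_n$. Suppose that $A=\sigma_\nu(x,Z)$ contains $n$ and $A'=\sigma_\nu(x',Z)$ does not. The hypothesis and (F3) give
$$f_A(x')\ge f_A(x)\ge f_{A'}(x)\ge f_{A'}(x')\ge f_A(x').$$
Both sets are then maximizers at both points, which contradicts the fixed ordering. So each $\sigma_\nu(\cdot,Z)$ is a threshold rule, and this property passes to pointwise limits. ∎

Now fix a set $J\subsetneq[N]$ and the risks of its diseases. For $A\subseteq J$ and a vector $w\ge0$, put
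$$W_A=v_A\,u_{J\setminus A},\qquad\Phi(w)=\max_{A\subseteq J}\big(\langle w,W_A\rangle-\lambda C_A\big).$$
Each entry of $W_A$ lies in $[0,1]$ and is non-decreasing and supermodular in $A$.

**Lemma A.2.** *Let $0\le w\le w'$.*

*(i) If $A$ is a maximizer at $w$ and $A'$ is a maximizer at $w'$, then $A\cap A'$ is a maximizer at $w$ and $A\cup A'$ is a maximizer at $w'$.*

*(ii) For $n\notin J$, let $\Psi_n(w)=\Phi(v_nw)-\Phi(u_nw)$. Then $\Psi_n(w)\le\langle g_n,w\rangle$ and*
$$\Psi_n(w')-\Psi_n(w)\ge\langle g_n(w'-w),W_\emptyset\rangle .$$

*Proof.* Let $f_w(A)$ be the objective defining $\Phi(w)$. Then
$$0\ge f_{w'}(A\cup A')-f_{w'}(A')\ge f_w(A\cup A')-f_w(A')\ge f_w(A)-f_w(A\cap A')\ge0,$$
which proves (i). In particular, there is a largest maximizer $A(w)$, and it is non-decreasing in $w$.

Along a segment, $\Phi$ is a maximum of finitely many affine functions. Integrating its slope gives
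$$\Psi_n(w)=\int_0^1\big\langle g_nw,\ W_{A((u_n+sg_n)w)}\big\rangle\,ds .$$
Both claims of (ii) follow, since $W_\emptyset\le W_{A(\cdot)}\le1$ and $W_{A(\cdot)}$ is non-decreasing. ∎

With $J=[N]\setminus\{n\}$ we have $E_n=\Psi_n(1)-\lambda C_n$ and $W_\emptyset\ge\omega_n$. Therefore
$$\langle g_n(x_n),\omega_n\rangle-\lambda C_n(x_n)\ \le\ E_n(x)\ \le\ \langle g_n(x_n),1\rangle-\lambda C_n(x_n).\tag{5}$$
In a regular instance with $\lambda>0$, both bounds are continuous and strictly increasing in $x_n$, negative at $0$, and positive at $1$.

### A.2. Proof of Proposition 4.1

Apply Lemma A.1(i) and (ii) with $Z=[N]$, $H=G$ and $b=B$. If $S$ and $S'$ are maximizers, then $\kappa_{S\cup S'}+\kappa_{S\cap S'}\ge\kappa_S+\kappa_{S'}$, so their union and intersection are maximizers too. ∎

### A.3. Proof of Lemma 4.2

Take $J=[N]\setminus\{i,j\}$. Then
$$k_{10}-k_{00}=\Psi_i(u_j(z))-\lambda C_i(y),\qquad k_{11}-k_{01}=\Psi_i(v_j(z))-\lambda C_i(y).\tag{6}$$
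At time $\bar t$, regularity gives $W_\emptyset>0$ and $F_j>0$. It also gives $g_i>0$ when $y>0$, and $v_j>u_j$ when $z>0$. The first and third claims now follow from Lemma A.2(ii). The second follows by exchanging $i$ and $j$. ∎

### A.4. Proof of Theorem 4.3

**Part (i).** The description of optimal referrals follows from Proposition 4.1. The graph of $\zeta_n$ is the zero set of $E_n$, which is compact, so $\zeta_n$ is continuous. By (5), $0<\zeta_n^0\le\zeta_n<1$.

For every disease $j$ we have $u_j(0)=v_j(0)=v_j(1)=1$ and $C_j(1)=0$, where the arguments are risks. Suppose $x_{-n}\in\{0,1\}^{N-1}$ and take $J=[N]\setminus\{n\}$. The set $A=\{j\in J:x_j=1\}$ has $W_A=1$ and $C_A=0$. Hence $\Phi(w)=\langle w,1\rangle$, the upper bound in (5) is attained, and $\zeta_n=\zeta_n^0$.

**Part (ii).** Let $P(z)=(\zeta(z),z)$ and $e(z)=E_j(P(z))$. The function $e$ is continuous, and $e(0)<0<e(1)$. At $P(z)$, some maximizer contains $i$ and some does not. This leaves three cases.

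- If $e(z)<0$, the optimal patterns are exactly $00$ and $10$.
- If $e(z)>0$, they are exactly $01$ and $11$.
- If $e(z)=0$, both $00$ and $11$ are optimal, by closure under intersection and union.

Each pattern is optimal on a closed set. By Lemma 4.2, $10$ and $01$ are never both optimal at $P(z)$ with $z>0$. We show that the three cases occur in the stated order.

*Step 1: if $00$ and $10$ are optimal at $P(z')$, then $\zeta(z)<\zeta(z')$ for all $z<z'$.* Put $y'=\zeta(z')$. We have $E_j(y',z')\le0$, so $E_j(y',z)<0$ because $j$ crosses once. Lemma 4.2 gives $k_{10}>k_{00}$ at $(y',z)$. Thus $10$ is the only optimal pattern there, and $y'>\zeta(z)$.

*Step 2: if $e(z_0)=0$ and $10$ is optimal at $P(z_0)$, then $\zeta(z)<\zeta(z_0)$ for $z$ slightly above $z_0$.* Put $y_0=\zeta(z_0)$. The pattern $01$ is not optimal near $P(z_0)$. Also $E_j(y_0,z)>0$ for $z>z_0$. So $11$ is the only optimal pattern at $(y_0,z)$, and $y_0>\zeta(z)$.

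*Step 3: $\{e<0\}$ is an interval $[0,z_\perp)$.* Otherwise some component of this set has a left endpoint $z_0$ with $e(z_0)=0$. By closedness, $10$ is optimal at $P(z_0)$. For $z$ slightly above $z_0$, Step 1 gives $\zeta(z)>\zeta(z_0)$, while Step 2 gives the opposite.

*Step 4: $\{e>0\}$ is an interval $(z_\top,1]$.* Otherwise some component has a right endpoint $z_1$ with $e(z_1)=0$. Put $y_1=\zeta(z_1)$. By closedness $01$ is optimal at $P(z_1)$, so $10$ is not optimal nearby.

For $z$ slightly below $z_1$ we have $E_j(y_1,z)<0$, so $00$ is the only optimal pattern at $(y_1,z)$. Hence $\zeta(z)>y_1$, and $k_{01}<k_{00}$ at $(y_1,z)$. By Lemma 4.2, $k_{01}<k_{00}$ at $P(z)$ as well. This contradicts $e(z)>0$.

*Step 5: the three pieces.* We now have $e=0$ exactly on $[z_\perp,z_\top]$. The pattern $10$ is optimal at $P(z_\perp)$ and $01$ is optimal at $P(z_\top)$, so $z_\perp<z_\top$. The displayed formula follows, and Step 1 shows that $\zeta$ is strictly increasing on $[0,z_\perp]$.

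On $[z_\perp,z_\top]$ we have $\zeta_j(\zeta(z))=z$. So $\zeta$ is continuous and injective there, and hence strictly monotone. Step 2 at $z_\perp$ shows that it is decreasing.

*Step 6: the endpoints.* Take $J=[N]\setminus\{i,j\}$. By (6) and Lemma A.2(ii),
$$E_i(y,z)\le\max_b\,(k_{1b}-k_{0b})\le\Psi_i(1)-\lambda C_i(y).$$
At $z=0$ we have $u_j=1$ and $k_{a0}\ge k_{a1}$ for both $a$. At $z=1$ we have $v_j=1$ and $k_{a1}\ge k_{a0}$ for both $a$. Equality therefore holds at both endpoints, which gives $\zeta(0)=\zeta(1)\le\zeta(z)$. ∎

**The two-disease hypothesis.** Let $N=2$. Since $k_{11}-k_{01}\ge k_{10}-k_{00}$, the function $E_1$ has the same sign as
$$\max\big\{k_{10}-k_{00},\ \min\{k_{11}-k_{00},\,k_{11}-k_{01}\}\big\},$$
as in Proposition 4.1 of Narter et al. The first and last differences are $\langle g_1,u_2\rangle-\lambda C_1$ and $\langle g_1,v_2\rangle-\lambda C_1$. Both are strictly increasing in $x_1$.

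Under their hypothesis, $k_{11}-k_{00}$ has the sign of $x_1-b_\equiv(x_2)$, with $b_\equiv$ strictly decreasing. Once it is non-negative, it becomes positive when either risk is raised. So disease 1 crosses once, and by symmetry so does disease 2.

### A.5. Proof of Proposition 4.4

Fix $x_{-n}$, take $J=[N]\setminus\{n\}$, and drop the index $n$. Then $E(y)=\Phi(v(y))-\Phi(u(y))-\lambda C(y)$.

Let $y$ be a zero of $E$, so that $0<y<1$. Let $A$ be the largest maximizer at $v(y)$, and let $L$ be the smallest maximizer at $u(y)$. By Lemma A.2(i), $L\subseteq A$. Put
$$d=\langle F,W_L\rangle-\langle M(y),W_A\rangle .$$

We claim that it suffices to show $d>0$ at every zero. By continuity, for $y'$ near $y$, every maximizer at $v(y')$ is contained in $A$ and every maximizer at $u(y')$ contains $L$. Take $y_1\le y\le y_2$ near $y$. Since $M$ is non-increasing in the risk,
$$v(y_2)-v(y_1)=y_1M(y_1)-y_2M(y_2)\ge-(y_2-y_1)M(y).$$
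Using a maximizer at $v(y_1)$ and a maximizer at $u(y_2)$, respectively, we obtain
$$\Phi(v(y_2))-\Phi(v(y_1))\ge-(y_2-y_1)\langle M(y),W_A\rangle,$$
$$\Phi(u(y_1))-\Phi(u(y_2))\ge(y_2-y_1)\langle F,W_L\rangle .$$
With (F3), this gives $E(y_2)-E(y_1)\ge d\,(y_2-y_1)$. If $d>0$ at every zero, then $E$ is negative just before each zero and positive just after it. A continuous function with this property has at most one zero, which proves the claim.

**Under (a).** By (5), $y\ge\zeta_n^0$. Hence $d\ge\langle F,\omega\rangle-\langle M(\zeta_n^0),1\rangle>0$.

**Under (b).** By (5), $y<\xi$. The equation $E(y)=0$ reads
$$\langle v,W_A\rangle-\langle u,W_L\rangle=\lambda\big(C(y)+C_{A\setminus L}\big).$$
Since $yF=1-u$ and $yM=1-v$, it follows that
$$yd=\lambda\big(C(y)+C_{A\setminus L}\big)-\langle1,W_A-W_L\rangle .$$
Optimality of $L$ gives $\langle u,W_A-W_L\rangle\le\lambda C_{A\setminus L}$, and $u\ge1-y$. Therefore
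$$yd\ge\lambda\Big(C(y)-\frac{y}{1-y}\,C_{A\setminus L}\Big)>\lambda\Big(C(\xi)-\frac{\xi}{1-\xi}\sum_{j\ne n}C_j(0)\Big)\ge0 .$$

**Large budgets.** The first inequality in (b) holds for small $\xi$, because $C_n$ is continuous and $C_n(0)>0$. So there is $\lambda_0>0$ such that (b) holds for every $n$ whenever $0<\lambda<\lambda_0$.

Suppose $X$ has a positive density. Put
$$O=\{x:\langle g_1(x_1),1\rangle<\lambda_0C_1(x_1)\},\qquad B_0=B_{\max}-\mathbb E\big[C_1(X_1)\mathbb 1\{X\in O\}\big]<B_{\max}.$$
If $\lambda\ge\lambda_0$, an optimal referral spends exactly $B$ and, by (5), does not activate program 1 on $O$. Hence $B\le B_0$. If $\lambda=0$, then $[N]$ is almost surely the unique maximizer, so $B\ge B_{\max}$. Thus $0<\lambda<\lambda_0$ for every $B\in(B_0,B_{\max})$. ∎

### A.6. Proof of Proposition 4.5

Set $\lambda=1$. For each $j\ge2$, fix $x_j\in(0,1)$ with $K_j(x_j)>0$. For $j\ge3$, choose $c_j$ so that $C_j(x_j)>T_0$. Every set containing such a $j$ then has $\kappa_S<0$. Put
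$$W=u_2\prod_{j\ge3}u_j,\qquad W'=v_2\prod_{j\ge3}u_j,\qquad d=\langle F_1,W'-W\rangle>0 .$$
As functions of $y=x_1$, the remaining scores are $\kappa_\emptyset=0$ and
$$\kappa_{\{1\}}=\langle g_1,W\rangle-c_1K_1,\qquad\kappa_{\{2\}}=\langle u_1,W'-W\rangle-C_2(x_2),$$
$$\kappa_{\{1,2\}}=\kappa_{\{2\}}+\langle g_1,W'\rangle-c_1K_1 .$$

Let $\bar g(y)=\langle g_1(y),1\rangle$. Since $D_1(t,\cdot)$ is continuous and vanishes at $0$, we have $\bar g(\epsilon)=o(\epsilon)$. The monotone functions $g_1(t,\cdot)$ and $K_1$ are differentiable almost everywhere, and for small $\epsilon$,
$$\int_0^\epsilon\Big(\bar g'+\bar g\,\frac{|K_1'|}{K_1}\Big)dy\le\bar g(\epsilon)\Big(1+\frac{K_1(0)}{K_1(\epsilon)}\Big)=o(\epsilon).$$
So there is $y_0\in(0,1)$ at which all these functions are differentiable, $K_1(y_0)>0$, and the integrand is less than $d$.

By regularity, we can choose $c_1>0$ with
$$\langle g_1(y_0),W\rangle<c_1K_1(y_0)<\langle g_1(y_0),W'\rangle .$$
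We can then choose $c_2>0$ so that $\kappa_{\{1,2\}}(y_0)=0$. At $y_0$ both singletons have negative score, so the maximizers are exactly $\emptyset$ and $\{1,2\}$. Since $c_1\le\bar g(y_0)/K_1(y_0)$,
$$\kappa_{\{1,2\}}'(y_0)\le-d+\bar g'(y_0)+\bar g(y_0)\frac{|K_1'(y_0)|}{K_1(y_0)}<0 .$$
Hence $\{1,2\}$ is the unique maximizer just below $y_0$, and $\emptyset$ is the unique maximizer just above it. By continuity, these two statements hold on open boxes $U_-\times U$ and $U_+\times U$, respectively, where the interval $U_-$ lies to the left of the interval $U_+$.

Let $B$ be the expected cost of a measurable choice of maximizer at $\lambda=1$. Then $B>0$, and this choice attains equality in (4). Every optimal referral must therefore maximize $\kappa_S$ almost surely. It has $q_1=1$ almost everywhere on $U_-\times U$ and $q_1=0$ almost everywhere on $U_+\times U$. By Fubini's theorem, $q_1$ cannot be non-decreasing in $x_1$. ∎

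### A.7. Proof of Theorem 4.6(i)

We replace $G$ by a smaller function for which thresholds are optimal, optimize it over a random subset of the programs, and then scale up the resulting referral probabilities.

**Step 1: a monotone lower bound.** Let $s_n=D_n/F_n$, with $s_n=1$ where $F_n=0$. Then $s_n\in[0,1]$ is non-decreasing in $y$, and $g_n=yF_ns_n$. Define, entrywise in $t$,
$$a_n=\max\{1-\mu_n,\ s_n\},\qquad\ell_n=a_n-g_n .$$

Since $M_n$ is non-decreasing in $t$, condition (2) gives $v_n\ge1-\mu_n$. Also $v_n-s_n=(1-s_n)u_n\ge0$. Thus $a_n\le v_n$. On the other hand, $g_n\le yF_na_n$ gives $\ell_n\ge a_nu_n$. Together these yield
$$(1-\mu_n)\,u_n\le\ell_n\le u_n.\tag{7}$$

The ratio $h_n=g_n/a_n=yF_n\,s_n/\max\{1-\mu_n,s_n\}$, taken to be $0$ if $a_n=0$, lies in $[0,1]$. Both $a_n$ and $h_n$ are non-decreasing in $y$. Define
$$H_S=\sum_t(a_S-\ell_S)\,u_{[N]\setminus S}=\sum_ta_S\Big(1-\prod_{n\in S}(1-h_n)\Big)u_{[N]\setminus S}.$$
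The second expression shows that $H_S$ is non-decreasing in $x_n$ for $n\in S$ and non-increasing in $x_n$ for $n\notin S$.

Expanding $a_n=\ell_n+g_n$ gives
$$H_S=\sum_t\ \sum_{\emptyset\ne Q\subseteq S}g_Q\,\ell_{S\setminus Q}\,u_{[N]\setminus S}.$$
By (3) and (7), $0\le H_S\le G_S$. In the other direction, (7) gives $\ell_n+\mu_nu_n\ge u_n$, so
$$\sum_{A\subseteq S}\mu_{S\setminus A}H_A=\sum_t\ \sum_{\emptyset\ne Q\subseteq S}g_Q\,u_{[N]\setminus S}\prod_{n\in S\setminus Q}(\ell_n+\mu_nu_n)\ \ge\ G_S.\tag{8}$$

**Step 2: a random subset of programs.** Let $Z$ contain each $n$ independently with probability $1/(1+\mu_n)$. Put
$$\Lambda=\prod_n(1+\mu_n),\qquad p=\frac1{1+\min_n\mu_n},$$
so that $\beta=p\Lambda$. For $A\subseteq S$, we have $\mathbb P\{S\cap Z=A\}=\mu_{S\setminus A}/\prod_{n\in S}(1+\mu_n)$. By (8),
$$\mathbb E_Z\,H_{S\cap Z}(x)\ge G_S(x)/\Lambda .$$

Let $R^*$ be optimal for (1), and take $Z$ independent of $(X,R^*)$. Then $R^*\cap Z$ has expected cost at most $pB$ and expected $H$-value at least $V(B)/\Lambda$.

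Apply Lemma A.1 to $H$ with $b=pB$. We obtain a random set $R\subseteq Z$ that is a threshold rule conditionally on $Z$ and the lottery, and that satisfies
$$\mathbb E\,C_R\le pB,\qquad\mathbb E\,G_R\ge\mathbb E\,H_R\ge V(B)/\Lambda .$$
Its marginals $q_n(x)$ are non-decreasing in $x_n$. Since $R\subseteq Z$, they also satisfy $q_n\le p$.

**Step 3: scaling up.** For $r\in(0,1]$, define the threshold rule
$$S_r(x)=\{n:\ q_n(x)\ge pr\}.$$
Draw $r$ uniformly and independently of $X$. For every nonempty $Q$,
$$\mathbb P\{Q\subseteq S_r(x)\}=\frac1p\min_{n\in Q}q_n(x)\ge\frac1p\,\mathbb P\{Q\subseteq R\mid X=x\},$$
with equality for singletons. Cost is additive, so $\mathbb E\,C_{S_r}=\mathbb E\,C_R/p\le B$. The terms $I_Q$ in (3) are non-negative, so
$$\mathbb E\,G_{S_r}\ge\frac{\mathbb E\,G_R}{p}\ge\frac{V(B)}{\beta}.$$

**Step 4: two rules suffice.** Associate with each $r$ the point (expected cost, expected gain) of $S_r$. The mean of these points lies in their convex hull. By Carathéodory's theorem, it lies in a possibly degenerate triangle spanned by three of them. Increase the gain at fixed cost until the boundary of the triangle is reached. The resulting point is a mixture of two threshold rules. ∎

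### A.8. Proof of Theorem 4.6(ii)

**One disease.** Let $T_0=2$, $\mu\in(0,1)$ and $0<\eta<1-\mu$. A present disease has $T=1$ with probability $1-\eta$ and $T=2$ otherwise, independently of the samples. Samples are scheduled at times $0$ and $1$ and have law $\mathcal N(\Theta/\eta,1)$.

Let $\Phi_{\mathcal N}$ be the standard normal distribution function. Choose $\gamma$ by
$$\operatorname{logit}\gamma=\operatorname{logit}\mu+\frac1{2\eta^2}+\frac{\Phi_{\mathcal N}^{-1}(\mu)}{\eta}.$$
Given $\Theta=1$, the log-likelihood ratio of the first sample has law $\mathcal N\big(1/(2\eta^2),1/\eta^2\big)$. At risk $y$, that sample therefore fails to produce a diagnosis with probability
$$m(y)=\Phi_{\mathcal N}\Big(\Phi_{\mathcal N}^{-1}(\mu)+\eta\,(\operatorname{logit}\mu-\operatorname{logit}y)\Big).$$

Only $t=1$ contributes to the gain, so gains are at most $1$. At that time,
$$u(y)=1-(1-\eta)y,\qquad v(y)=1-(1-\eta)\,y\,m(y).$$
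Since $m(y)\le\mu$ for $y\ge\mu$, we have $y\,m(y)\le\mu$ for all $y$, and (2) holds. With the first sample free, Assumption 3.1 holds and $K(y)>0$ for $y<1$. The estimates below apply equally if the first sample is charged.

Call the risk $\mu$ *low* and the risk $1-\eta$ *high*. As $\eta\to0$,
$$u(\mathrm{low})\to1-\mu,\qquad v(\mathrm{low})\to1-\mu^2,\qquad u(\mathrm{high})\to0,\qquad v(\mathrm{high})\to1-\mu.\tag{9}$$

**The instance.** Relabel the diseases so that $\mu_1$ is smallest. Then $\beta=\prod_{j\ge2}(1+\mu_j)$. Build disease $n$ as above with parameters $(\mu_n,\eta_n)$, and put
$$w^*=\prod_{j\ge2}v_j(\mathrm{low}),\qquad w=\prod_{j\ge2}\max\{u_j(\mathrm{low}),\,v_j(\mathrm{high})\}.$$
Fix $\epsilon\in(0,1/2)$ and make the following choices in order.

1. By (9), choose $\eta_2,\dots,\eta_N$ so that $w^*/w\ge\beta-\epsilon$.
2. For $j\ge2$, choose $c_j$ so that $C_j(\mathrm{low})=\epsilon/N$. Let $\delta=\min_{j\ge2}C_j(\mathrm{high})\in(0,\epsilon/N]$.
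3. Let $X_1$ always be high, and write $u_1,v_1$ for its factors. Choose $\eta_1$ so that $u_1\le\delta w(1-\mu_1)$, which implies $u_1\le\delta wv_1$. Choose $c_1$ so that $C_1(\mathrm{high})=1$.
4. Let $X_2,\dots,X_N$ be independent, each low with probability $\theta$ and high otherwise. Set $B=(1+\epsilon)\theta^{N-1}$.

**The optimal gain.** Activating every program exactly when $X_2,\dots,X_N$ are all low is feasible. Hence
$$V(B)\ge\theta^{N-1}(v_1w^*-u_1)\ge\frac{\beta-2\epsilon}{1+\epsilon}\,v_1wB.\tag{10}$$

**The threshold gain.** Let $R$ be any feasible threshold referral. Let $\mathcal E$ be the event that $R$ contains some $j\ge2$ whose risk is low. Independence of the risks and monotonicity of $q_j$ give
$$\mathbb P\{X_j\text{ low},\,j\in R\}\le\frac{\theta}{1-\theta}\,\mathbb P\{X_j\text{ high},\,j\in R\}.$$
Each activation costs at least $\delta$. Summing over $j$ therefore gives $\mathbb P(\mathcal E)\le\theta B/((1-\theta)\delta)$.

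Outside $\mathcal E$, the survival factors of diseases $2,\dots,N$ have product at most $w$. There are three cases.

- If $1\in R$, then $G_R\le v_1w$ and $C_R\ge1$.
- If $1\notin R$ and $R\neq\emptyset$, then $G_R\le u_1\le\delta v_1w$ and $C_R\ge\delta$.
- If $R=\emptyset$, then $G_R=0$.

In each case $G_R\le v_1w\,C_R$. Consequently,
$$V^{\rm thr}(B)\le B\Big(v_1w+\frac{\theta}{(1-\theta)\delta}\Big).\tag{11}$$

The quantities $v_1$, $w$ and $\delta$ do not depend on $\theta$. By (10) and (11),
$$\liminf_{\theta\to0}\frac{V(B)}{V^{\rm thr}(B)}\ge\frac{\beta-2\epsilon}{1+\epsilon},$$
which exceeds $\beta'$ when $\epsilon$ is small. ∎
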